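\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[capitalize]{cleveref}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\cut}{cut}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}

\title{\LARGE \bf
Human-Machine Coordination under Unequal Rationality:\\
The Exact Deadlock Threshold for Moderate Rationality Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When equally rational agents play a stag hunt with nearby partners, low-noise logit learning spreads the risk-dominant action in a time that does not grow with the population. This paper asks how far apart the rationalities of humans and machines can be before that guarantee is lost. Let $\theta<1/2$ be the difficulty of the game and $R$ the ratio of the largest rationality to the smallest. For $1<R\le 1+1/\sqrt3$ and low noise, we prove a sharp threshold at $\theta_c=R/(3R-1)$. Below it, nearly all agents adopt in bounded time on every amenable family of undirected weighted networks with bounded degrees, however the rationalities are assigned. Above it, there is a two-dimensional periodic weighted network on which $N$ humans and machines remain near the inferior equilibrium for a time exponential in $\sqrt N$, although either type alone would coordinate quickly. The same threshold decides whether stubborn agents have bounded influence on arbitrary finite networks. The deadlock result holds for every $R>1$, and we show that the formula is no longer the threshold when $R$ is large.
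\end{abstract}

\section{Introduction}

Local interaction is the standard explanation of how a large population escapes an inferior convention. If agents play a stag hunt on a network and revise their actions by the logit rule, the risk-dominant action is selected at low noise \cite{blume}. If the network also divides into small, loosely connected groups, each group switches by itself and the waiting time does not depend on the size of the population \cite{ellison93,young,montanari}. The proofs for the logit rule use the Gibbs form of the stationary distribution, which requires all agents to have the same rationality.

Populations of humans and machines do not satisfy this requirement, and experiments show that the noise level of the machines affects whether the humans coordinate \cite{shirado}. Wang, Phi, and Vasconcelos \cite{wpv} proposed a model with two rationality levels, $\beta_H<\beta_M$, and asked which networks promote coordination. They identified the loss of the Gibbs formula, on which the homogeneous theory \cite{wav} relies, as a main obstacle, and avoided it by passing to a mean-field limit. A basic design question about the stochastic system remains: how much more rational than the humans can the machines be before coordination is at risk?

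Earlier work does not settle this question. On a fixed network, the risk-dominant action remains stochastically stable under many heterogeneous rules \cite{peski,newton}, but this gives no bound on the waiting time that is uniform in the size of the network. The topology-free bounds of \cite{arieli} trade the payoff advantage against the level of noise. In the other direction, \emph{directed} local rules can preserve a disfavored state forever \cite{toom,bennett}. The closest work is that of Stahl, Lake, and Khemani \cite{stahl}, who couple hot ``leader'' spins to cold ``follower'' spins and reproduce Toom's directed rule in a suitable limit of the parameters. To our knowledge, no exact threshold in the ratio of the two noise levels was known.

We find this threshold for $1<R\le1+1/\sqrt3\approx1.577$, where $R=\beta_M/\beta_H$. Let $\alpha=(1-2\theta)/\theta$ be the relative advantage of stag over hare. At low noise, coordination is fast on all amenable weighted networks if
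\begin{equation}\label{eq:carnot}
  \alpha>1-\frac{\beta_H}{\beta_M},
\end{equation}
even when the rationalities take arbitrary values in $[\beta_H,\beta_M]$. If the inequality is reversed, some two-dimensional weighted network with just the two levels is deadlocked. Reading $1/\beta$ as a temperature, the right side of \eqref{eq:carnot} is the Carnot efficiency of the two noise sources. Thus an arbitrarily small gap in rationality can defeat a strictly risk-dominant action, provided its advantage is correspondingly small.

The main difficulty is to exclude every network under \eqref{eq:carnot} without a formula for the stationary distribution. We dominate the dynamics by a chain that stores avalanches of defections on a stack, and we prove a sharp bound on the cost of undoing one avalanche. For the converse we use a leader-follower pair, as in \cite{stahl}, with weights close to the equality case of that bound. We make it reliable by von Neumann's multiplexing \cite{neumann} and apply Toom's contour argument \cite{toom,berman,gacs}.

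\Cref{sec:setup,sec:logit} describe the game and the dynamics. \Cref{sec:fast} proves fast coordination below the threshold, and \cref{sec:deadlock} constructs deadlocks above it. \Cref{sec:numerical} gives numerical values, and \cref{sec:conclusions} lists open problems.

\section{Problem Setup}\label{sec:setup}

A \emph{network} is a finite set $V$ of agents with symmetric weights $w_{uv}\ge0$ and $w_{vv}=0$. The degree of $v$ is $D_v=\sum_u w_{uv}$. Set arguments denote sums, as in $w(v,S)=\sum_{u\in S}w_{uv}$, and $x^\pm=\max(\pm x,0)$.

\subsection{Network Coordination Game}

Each agent chooses stag ($a_v=1$) or hare ($a_v=0$). Following \cite{wpv}, the payoff of $v$ is $a_v\,\Delta U_v(a)$, where
\begin{equation}\label{eq:incentive}
  \Delta U_v(a)\Equaldef\sum_u w_{uv}(a_u-\theta)
\end{equation}
and $\theta\in(0,1/2]$ is the difficulty. We put
\begin{equation}
  \gamma\Equaldef\frac{1-\theta}{\theta},\qquad \alpha\Equaldef\gamma-1 .
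\end{equation}
Up to a factor $\theta$, the incentives are those of a game that pays $1+\alpha$ for matching on stag and $1$ for matching on hare. Stag is strictly risk dominant when $\theta<1/2$.

\subsection{Local Interaction}

The following is a weighted form of the notion used in \cite{hrt}.

\begin{definition}[Amenable family]
A family of networks is \emph{amenable} if all degrees lie in a fixed interval $[1,\bar D]$ and, for every $\eta>0$, there is a $K$ such that each network in the family can be partitioned into groups of at most $K$ agents with total weight at most $\eta|V|$ between groups.
\end{definition}

A \emph{$d$-dimensional periodic network} has the same finite set of agents, all of positive degree, at each site of $\mathbb Z^d$. Its weights and rationalities are translation invariant, and its links join equal or neighboring sites. For $L\ge3$, let $G_L$ be its version on the torus $(\mathbb Z/L\mathbb Z)^d$. After rescaling the weights, $\{G_L\}$ is amenable, as one sees by cutting the torus into boxes.

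\section{Logit Learning Dynamics}\label{sec:logit}

Agent $v$ has rationality $r_v\beta$, where $r_v\in[1,R]$. The profile $r$ is \emph{bimodal} if each $r_v$ equals $1$ (a human) or $R$ (a machine). Each agent has a rate-one Poisson clock whose rings carry independent uniform marks in $[0,1]$. At a ring, $v$ chooses stag if and only if the mark is below
\begin{equation}
  \frac{1}{1+\exp\bigl(-r_v\beta\,\Delta U_v(a)\bigr)} .
\end{equation}
We always compare processes by giving them the same clocks and marks. Since \eqref{eq:incentive} is increasing in $a$, a process that starts lower and has lower incentive functions remains lower.

\begin{definition}[Fast coordination]\label{def:fast}
A family \emph{coordinates fast} at $(\theta,R)$ if for every $\varepsilon>0$ there is a $\beta_0$, and for every $\beta\ge\beta_0$ there is a $T$, such that
\begin{equation}
  \frac1{|V|}\sum_v\mathbb P\bigl(a_v(t)=1\bigr)\ge1-\varepsilon,\qquad t\ge T,
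\end{equation}
for all networks in the family, all profiles $r\in[1,R]^V$, and all initial states.
\end{definition}

\begin{definition}[Deadlock]
A periodic network is \emph{deadlocked} if for every $\varepsilon>0$ there is a $\beta_0$ such that, for all $\beta\ge\beta_0$ and $L\ge3$, the process on $G_L$ started from all hare satisfies
\begin{equation}
  \mathbb P\bigl(a_v(t)=1\bigr)\le\varepsilon\qquad\text{for all $v$ and all $t\le e^{L}$.}
\end{equation}
\end{definition}

\subsection{Modules}

A \emph{module} is a network with a rationality profile in which each agent $v$ also has an \emph{input} weight $p_v\ge0$ to outsiders fixed at hare and an \emph{output} weight $q_v\ge0$ to outsiders fixed at stag. These add $-\theta p_v+(1-\theta)q_v$ to \eqref{eq:incentive}. We describe a state by its set $S$ of hare players. Then $\Delta U_v=\theta z_v(S)$, where
\begin{equation}
  z_v(S)\Equaldef\gamma\bigl(q_v+w(v,V\setminus S)\bigr)-\bigl(p_v+w(v,S)\bigr).
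\end{equation}
The weight of the miscoordinated links is
\begin{equation}
  \cut(S)\Equaldef p(V\setminus S)+q(S)+w(S,V\setminus S).
\end{equation}
Choosing hare has \emph{cost} $r_vz_v(S)^+$, and choosing stag has cost $r_vz_v(S)^-$. With $\tau=\theta\beta$, a choice of cost $c$ has probability between $\frac12e^{-\tau c}$ and $e^{-\tau c}$. We write $\pi$ for the stationary distribution of a module, $n$ for its number of agents, and $C_n$ for constants depending only on $n$.

Part (ii) of the next lemma is a radius-coradius estimate in the sense of \cite{ellison00}.

\begin{lemma}\label{lem:basic}
For every module the following hold.

(i) At time $t$, the total variation distance to $\pi$ is at most $(1-e^{-C(1+\beta)})^{\lfloor t\rfloor}$, where $C$ depends only on upper bounds for $n$ and $r_v|\Delta U_v|$.

(ii) Let $\Omega,\Omega'$ be disjoint sets of states. Suppose that each transition leaving $\Omega$ costs at least $M$, and that from each state of $\Omega'$ some sequence of choices by distinct agents, of total cost at most $F$, ends in $\Omega$. Then $\pi(\Omega')\le C_ne^{-\tau(M-F)}$.
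\end{lemma}

\begin{proof}
In a unit of time, with probability at least $e^{-C(1+\beta)}$, every agent revises once with a mark that forces hare in all states. This erases the initial state and proves (i).

In stationarity, being outside $\Omega$ at time $0$ and inside at time $1$ is as likely as the reverse. The first event has probability at least $\pi(\Omega')e^{-\tau F}/C_n$, and the second at most $ne^{-\tau M}$. This proves (ii).
\end{proof}

\section{Conditions for Fast Coordination}\label{sec:fast}

\subsection{Domination by a Stack}

For $S\subseteq S'$, let $M(S',S)$ be the least total cost of going from $S'$ to $S$ by switching the agents of $S'\setminus S$ to stag one at a time. The following one-sided condition takes the place of detailed balance.

\begin{definition}\label{def:returning}
A collection $\mathcal S$ of states is \emph{returning} if for all $S\in\mathcal S$ and $v\notin S$ there is an $S'\in\mathcal S$ containing $S\cup\{v\}$ with
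\begin{equation}\label{eq:returning}
  M(S',S)\le r_vz_v(S)^+-\gamma\bigl(\cut(S')-\cut(S)\bigr).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stack}
Let $\mathcal S$ be returning and $S_0\in\mathcal S$. If $\cut(S)\ge\cut(S_0)+\delta$ for all $S\supsetneq S_0$, then
\begin{equation}
  \pi\bigl(\{S: S\not\subseteq S_0\}\bigr)\le C_ne^{-\tau\gamma\delta}.
\end{equation}
\end{lemma}

\begin{proof}
We use the discrete chain in which a uniformly chosen agent revises at each step; its stationary distribution is also $\pi$. For each $(S,v)$ in \cref{def:returning}, fix a set $S'=S*v$ and an order attaining $M(S',S)$.

A \emph{stack} is a sequence $\omega=(v_1,\dots,v_k)$, $k\ge0$, with $v_i\notin S_{i-1}$, where $S_i=S_{i-1}*v_i$. If $k\ge1$, let $u_1,\dots,u_m$ be the fixed order of $S_k\setminus S_{k-1}$. Define an auxiliary chain on pairs $(\omega,j)$ with $0\le j<m$, taking $j=0$ for the empty stack. The pair represents the set $Y=S_k\setminus\{u_1,\dots,u_j\}$. When $v$ revises, the pair changes as follows.
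\begin{itemize}
\item If $v=u_{j+1}$ and the mark makes $v$ choose stag in state $Y$, increase $j$ by one. If $j$ reaches $m$, delete $v_k$ and set $j=0$.
\item If $v\notin S_k$ and the mark makes $v$ choose hare in state $S_k$, append $v$ and set $j=0$.
\item Otherwise, keep $\omega$ and set $j=0$.
\end{itemize}
By monotonicity, each case preserves the inclusion of the true hare set in $Y$. The auxiliary chain is finite, irreducible, and aperiodic. Let $\nu$ be its stationary distribution and $\nu(\omega)=\sum_j\nu(\omega,j)$. It suffices to bound the mass of the nonempty stacks.

For $j\ge1$, the state $(\omega,j)$ is entered only from $(\omega,j-1)$, with some probability $\rho_j$. Hence
\[
  \nu(\omega,j)=\nu(\omega,0)\rho_1\cdots\rho_j,\qquad \nu(\omega)\le n\,\nu(\omega,0).
\]
Let $\rho_m$ be the probability of the final step, which deletes $v_k$, and let $\omega^-=(v_1,\dots,v_{k-1})$. The set of stacks beginning with $\omega$ is entered only by appending $v_k$ to $\omega^-$, and is left only by that final step. Equating the two flows gives
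\[
  \nu(\omega,0)\rho_1\cdots\rho_m\le\frac{\nu(\omega^-)}{n}\,e^{-\tau r_{v_k}z_{v_k}(S_{k-1})^+}.
\]
Since $\rho_1\cdots\rho_m\ge(2n)^{-n}e^{-\tau M(S_k,S_{k-1})}$, condition \eqref{eq:returning} yields
\[
  \nu(\omega)\le(2n)^n e^{-\tau\gamma(\cut(S_k)-\cut(S_{k-1}))}\,\nu(\omega^-).
\]
The exponents telescope, so every nonempty stack has mass at most $(2n)^{n^2}e^{-\tau\gamma\delta}$. There are at most $(n+1)^n$ stacks.
\end{proof}

\subsection{Undoing an Avalanche}

Call a state $S$ \emph{closed} if $z_u(S)\ge0$ for all $u\notin S$.

\begin{lemma}\label{lem:avalanche}
Consider a module with all $r_v\in[1,R]$.

(i) If $R\le\gamma$, the collection of all states is returning.

(ii) If $1<R\le1+1/\sqrt3$ and $\alpha=1-1/R$, the collection of closed states is returning.
\end{lemma}

\begin{proof}
For (i), take $S'=S\cup\{v\}$. If $v$ has weight $l$ to stag players and $e$ to hare players, outsiders included, then \eqref{eq:returning} reads $r_v(\gamma l-e)\ge\gamma(l-e)$. This holds because $1\le r_v\le\gamma$.

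For (ii), the bound on $R$ is equivalent to $2\alpha\gamma\le1$. Since $R-1=\alpha R=\alpha/(1-\alpha)$, it gives
\begin{equation}\label{eq:range}
  (R-1)(1+\gamma)\le\gamma,\qquad \kappa\Equaldef\gamma(R-1)\le1 .
\end{equation}
Let $S$ be closed and $v\notin S$. Add $v$ to the hare set. Then, as long as some stag player has a negative incentive, add one such agent. We call these agents \emph{followers}. The procedure ends at a closed set $S'$.

\emph{Step 1: accounting.} Split the weight of a follower $u$ into five parts: $e_u$ to $S$, including its input; $w_u$ to $v$; $i_u$ to earlier followers; $j_u$ to later followers; and $b_u$ to $V\setminus S'$, including its output. Since $S$ is closed and $u$ followed,
\begin{gather}
  e_u\le\gamma(w_u+i_u+j_u+b_u),\label{eq:closed}\\
  \zeta_u\Equaldef e_u+w_u+i_u-\gamma(j_u+b_u)>0.\label{eq:follow}
\end{gather}
Let $E,W,I,B,Z$ be the sums of $e_u,w_u,i_u,b_u,\zeta_u$ over the followers. The sum of the $j_u$ is also $I$, so
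\[
  Z=E+W+I-\gamma(I+B).
\]
Let $e$ and $b$ be the weights of $v$ to $S$ and to $V\setminus S'$, again including input and output. Then
\begin{equation}\label{eq:trigger}
  z\Equaldef z_v(S)=\gamma(W+b)-e\ge\max(0,\gamma W-e).
\end{equation}
Write $r_v=1+\alpha s$ with $s\ge0$, and put
\[
  H\Equaldef e+W+E+I+sz .
\]
We have $\cut(S')-\cut(S)=b+B-e-E$. Substituting, the right side of \eqref{eq:returning} equals
\[
  Z+\alpha H=(1-\alpha)\,RZ+\alpha H .
\]
It therefore suffices to prove $M(S',S)\le\min(RZ,H)$.

\emph{Step 2: returning $v$ last.} Undo the avalanche in reverse order. Follower $u$ pays at most $R\zeta_u$, and $v$ pays nothing. Thus $M(S',S)\le RZ$, and we may assume $RZ>H$. With
\[
  G\Equaldef(R-1)(E+I)-R\gamma(I+B),
\]
this assumption reads
\begin{equation}\label{eq:hard}
  0\le sz<G+(R-1)W-e .
\end{equation}
Summing \eqref{eq:closed} gives $E\le\gamma(W+2I+B)$. Hence, by \eqref{eq:range},
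\begin{align*}
  G&\le(R-1)\gamma W+\bigl((R-1)(1+\gamma)-\gamma\bigr)I-\gamma B\\
   &\le(R-1)\gamma W .
\end{align*}
The right side of \eqref{eq:hard} is then at most $\gamma W-e\le z$, which forces $s<1$. Also, \eqref{eq:hard} gives $\gamma e<\gamma G+\kappa W$. Using \eqref{eq:trigger} and $\kappa\le1$, we obtain
\begin{equation}\label{eq:excess}
  \alpha(e+W)-z\le\gamma e-W\le\gamma G^+ .
\end{equation}

\emph{Step 3: returning $v$ first.} By \eqref{eq:excess} and $s<1$, switching $v$ to stag in state $S'$ costs at most
\begin{equation}\label{eq:first}
  (1+\alpha s)(e+W)\le e+W+sz+\gamma G^+ .
\end{equation}
Let $M'$ be the least cost of returning the followers afterwards. The reverse order gives $M'\le R\sum x_u$, and the original order gives $M'\le R\sum y_u$, where
\begin{align*}
  x_u&=\bigl(e_u+i_u-\gamma(w_u+j_u+b_u)\bigr)^+,\\
  y_u&=\bigl(e_u+j_u-\gamma(w_u+i_u+b_u)\bigr)^+ .
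\end{align*}
By \eqref{eq:closed}, $x_u\le(1+\gamma)i_u$ and $y_u\le(1+\gamma)j_u$. By \eqref{eq:follow}, $j_u\le(e_u+w_u+i_u)/\gamma$, so $y_u\le(1+1/\gamma)e_u$. Therefore \eqref{eq:range} implies
\[
  (R-1)y_u\le\min(e_u,\gamma j_u).
\]
The definition of $x_u$ gives $x_u\le e_u+i_u-\min(e_u,\gamma j_u)$, and so
\[
  x_u+(R-1)y_u\le e_u+i_u .
\]
Averaging the two orders with weights $1/R$ and $1-1/R$ shows that $M'\le E+I$. The reverse order alone shows that $M'\le R(1+\gamma)I$. Averaging these two bounds with weights $1-\kappa$ and $\kappa$, and using $\kappa(1+\gamma)\le\gamma^2$, we get
\[
  M'\le(1-\kappa)(E+I)+R\gamma^2I\le E+I-\gamma G .
\]
Thus $M'\le E+I-\gamma G^+$. Adding \eqref{eq:first} gives $M(S',S)\le H$.
\end{proof}

\subsection{Bounded Influence and Bounded Time}

Define
\begin{equation}
  \theta_*(R)\Equaldef
  \begin{cases}
    R/(3R-1), & 1\le R\le1+1/\sqrt3,\\
    1/(1+R), & R>1+1/\sqrt3 .
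  \end{cases}
\end{equation}
At difficulty $\theta_*(R)$, one of the two parts of \cref{lem:avalanche} applies. An agent is \emph{stubborn} if it always plays hare.

\begin{theorem}\label{thm:stubborn}
Let $\theta<\theta_*=\theta_*(R)$. Consider any network consisting of stubborn agents and $n$ learning agents, each learner having $D_v\ge1$ and $r_v\in[1,R]$. Let $P$ be the total weight between the two sets. There is a set $S_0$ of learners with
\begin{equation}
  \sum_{v\in S_0}D_v\le\frac{2(1-\theta_*)}{\theta_*-\theta}\,P
\end{equation}
such that all other learners play stag with stationary probability at least $1-C_ne^{-\beta(\theta_*-\theta)/2}$.
\end{theorem}

\begin{proof}
Let $p_v$ be the weight from learner $v$ to the stubborn agents. Put $\xi=(\theta_*-\theta)/(1-\theta_*)$ and $q_v=\xi D_v$. With $u$ ranging over the learners,
\[
  \Delta U_v=\sum_u w_{uv}(a_u-\theta_*)-\theta_*p_v+(1-\theta_*)q_v .
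\]
The learners thus form a module at difficulty $\theta_*$.

Let $S_0$ minimize $\cut(S)-q(S)/2$. Comparison with the empty set gives $q(S_0)/2\le P$, which is the degree bound. For $S\supsetneq S_0$,
\[
  \cut(S)-\cut(S_0)\ge q(S\setminus S_0)/2\ge\xi/2 .
\]
Taking $S=S_0\cup\{v\}$ shows that, in state $S_0$, each $v\notin S_0$ has more weight to stag than to hare. Hence $S_0$ is closed. \Cref{lem:stack,lem:avalanche} now apply with $\delta=\xi/2$ and $\tau\gamma=\beta(1-\theta_*)$.
\end{proof}

\begin{theorem}\label{thm:fast}
If $\theta<\theta_*(R)$, every amenable family coordinates fast at $(\theta,R)$.
\end{theorem}

\begin{proof}
With $\xi$ as above, partition the network using $\eta=\varepsilon\xi/12$. In each group, the process lies above the one in which all agents outside the group are stubborn. Apply \cref{thm:stubborn} to each group. The values of $P$ sum to at most $2\eta|V|$, so the sets $S_0$ contain at most $4\eta|V|/\xi=\varepsilon|V|/3$ agents in total.

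Choose $\beta_0$ so that the exceptional probability in \cref{thm:stubborn} is at most $\varepsilon/3$ for all $n\le K$ and $\beta\ge\beta_0$. By \cref{lem:basic}(i), each group process is within $\varepsilon/3$ of stationarity after a time depending only on $\varepsilon,\beta,R,K$, and $\bar D$. The three errors sum to $\varepsilon$.
\end{proof}

\begin{remark}
For $R=1$ we have $\theta_*=1/2$, and \cref{thm:fast} is a form of Young's theorem \cite{young}.
\end{remark}

\section{Deadlock for Bimodal Rationality}\label{sec:deadlock}

In this section $\theta<1/2$ and $R>1$ are fixed. Constants and networks may depend on them, but not on $\beta$ or $L$.

\subsection{Amplifiers}

A module is \emph{active} when at least one of its agents plays stag.

\begin{definition}[Amplifier]
A bimodal module with $p(V),q(V)>0$ and $p_vq_v=0$ for all $v$ is an \emph{amplifier} if, for some $c>0$ and all large $\beta$, it is active with stationary probability at most $e^{-c\beta}$. Its \emph{gain} is $q(V)/p(V)$.
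\end{definition}

Multiplying $w,p,q$ by a constant amounts to rescaling $\beta$, so it preserves amplifiers and their gains.

\begin{proposition}\label{prop:amplifier}
An amplifier of gain greater than one exists in each of the following cases:

(i) $\alpha<1-1/R$;

(ii) $\alpha<\sqrt2$ and $R$ is large enough in terms of $\alpha$.
\end{proposition}

\begin{proof}
(i) Join a human with input $p$ to a machine with output $q$ by a link of weight $1$, where $p<\gamma$ and $\gamma q<1$. From any state, all hare is reached at cost at most $\gamma-p$, by letting the human choose hare and the machine follow. Leaving all hare costs $1+p$ for the human and $R(1-\gamma q)$ for the machine. By \cref{lem:basic}(ii), the pair is an amplifier if
\begin{equation}\label{eq:pair}
  \gamma-p<\min\bigl(1+p,\;R(1-\gamma q)\bigr).
\end{equation}
At $p=q=\alpha/2$ we have $\gamma-p=1+p$ and $1-\gamma q=(1-\alpha)(\gamma-p)$. Since $R(1-\alpha)>1$, inequality \eqref{eq:pair} holds whenever $\alpha/2<p<q$ and $q$ is close enough to $\alpha/2$.

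(ii) Choose positive numbers $\lambda<1/\alpha$ and $\mu<1/\gamma$, and an integer $m$, with $\mu\sum_{i=1}^m\lambda^i>1$. This is possible because the supremum of the left side is infinite for $\alpha\le1$ and equals $1/(\alpha^2-1)$ for $\alpha>1$.

Take machines $v_1,\dots,v_{m+1}$ and humans $h_1,\dots,h_m$. For $i\le m$, join $v_i$ to each of $v_{i+1}$ and $h_i$ with weight $\lambda^i$. Give $v_1$ input $1$, regarded as its predecessor, and give $h_i$ output $\mu\lambda^i$. If the predecessor of $v_i$ and one of its other two neighbors play hare, then $z_{v_i}\le\lambda^{i-1}(\alpha\lambda-1)<0$. The agents $h_i$ and $v_{m+1}$ have negative incentives when their one neighbor in the module plays hare.

Let $\Omega$ be the set of states in which all machines play hare. Leaving $\Omega$ costs at least $cR$, with $c>0$ independent of $R$. It is entered from any state at a cost bounded independently of $R$: all humans choose hare, and $v_1,\dots,v_{m+1}$ follow in order at no cost. For large $R$, \cref{lem:basic}(ii) makes $\pi(\Omega^c)$ exponentially small. From $\Omega$, all hare is reached at no cost, and leaving it has positive cost. A second use of \cref{lem:basic}(ii) completes the proof.
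\end{proof}

Before it settles, an amplifier may wait long enough to see many mistakes by a single agent supplying its input. Drawing the input from many copies removes this problem.

\begin{lemma}\label{lem:bundle}
Fix an amplifier and $\delta\in(0,1)$, and let $T=e^{C\beta}$ with $C$ a sufficiently large constant. There are $c>0$ and $k$ such that, for all large $\beta$, $k$ independent copies started from all stag satisfy:

(i) each copy is active at any given time $t\ge T$ with probability at most $e^{-c\beta}$;

(ii) with probability at least $1-e^{-\beta}$, at most $\delta k$ copies are active at every time in $[T,2T]$.
\end{lemma}

\begin{proof}
Part (i) follows from \cref{lem:basic}(i), with $c$ independent of $k$. After the first time in $[T,2T]$ at which more than $\delta k$ copies are active, no clock rings for one unit of time with probability $e^{-kn}$. The expected time in $[T,2T+1]$ spent with more than $\delta k$ active copies is at most $(T+1)2^ke^{-c\delta k\beta}$. Hence the probability of failure in (ii) is at most $e^{kn}(T+1)2^ke^{-c\delta k\beta}$. Choose $k$ with $c\delta k>C+1$.
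\end{proof}

\begin{lemma}\label{lem:cascade}
If some amplifier has gain greater than one, there are amplifiers of arbitrarily large gain.
\end{lemma}

\begin{proof}
Given amplifiers $\mathcal A,\mathcal B$ of gains $g,g'$ and $\delta\in(0,\theta)$, we build one of gain $gg'(1-\delta/\theta)$. Iterating with small $\delta$ proves the lemma.

Rescale $\mathcal B$ so that $p(\mathcal B)=(1-\delta/\theta)q(\mathcal A)$. Choose $T$ large enough for both amplifiers in \cref{lem:bundle}, and let $k$ be given by that lemma for $\mathcal A$. Take $k$ copies of each. Delete the outputs of the copies of $\mathcal A$ and the inputs of the copies of $\mathcal B$. Join each agent $u$ of each copy of $\mathcal A$ to each agent $v$ of each copy of $\mathcal B$ with weight $q_up_v/(k\,p(\mathcal B))$. The new module has the stated ratio of output to input.

The new links at $u$ have total weight $q_u$, so they contribute at most $(1-\theta)q_u$ to its incentive. The new links at $v$ have total weight $p_v/(1-\delta/\theta)$. While at most $\delta k$ copies of $\mathcal A$ are active, they contribute at most
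\[
  \frac{(\delta-\theta)p_v}{1-\delta/\theta}=-\theta p_v .
\]
Start the new module in stationarity. Its copies of $\mathcal A$ lie below isolated copies started from all stag at time $0$. On the event of \cref{lem:bundle}(ii), its copies of $\mathcal B$ lie, throughout $[T,2T]$, below isolated copies started from all stag at time $T$. The new module is therefore active at time $2T$ with probability at most $e^{-\beta}+2ke^{-c\beta}$ for some $c>0$.
\end{proof}

\subsection{From Amplifiers to Deadlock}

\begin{proposition}\label{prop:toom}
Let $d\ge2$ and $\theta>1/(d+1)$. If there is an amplifier of gain greater than one, then some $d$-dimensional bimodal periodic network is deadlocked.
\end{proposition}

\begin{proof}
\emph{Step 1: the network.} Choose $\delta>0$ and, by \cref{lem:cascade}, an amplifier $\mathcal A$ whose gain $g$ satisfies
\begin{equation}\label{eq:gain}
  g\Bigl(\theta-\frac1{d+1}-\delta\Bigr)\ge\theta .
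\end{equation}
Take $T$ and $k$ from \cref{lem:bundle}. Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors and $\mathbf e_0=0$. Place $k$ copies of $\mathcal A$ at each site, with inputs and outputs deleted. For $0\le j\le d$, join each agent $u$ of each copy at $x+\mathbf e_j$ to each agent $v$ of each copy at $x$ with weight
\[
  \frac{q_up_v}{(d+1)\,k\,p(\mathcal A)} .
\]
Weights of parallel links are added. There are no loops, since $p_vq_v=0$.

The links replacing $q_u$ have total weight $q_u$. Those replacing $p_v$ have total weight $gp_v$, shared equally among $(d+1)k$ copies. Call a site \emph{high} if more than $\delta k$ of its copies are active. Call $x$ \emph{exposed} if at least two of the sites $x+\mathbf e_j$ are high. When $x$ is not exposed, at most a fraction $1/(d+1)+\delta$ of the weight $gp_v$ leads to stag players. By \eqref{eq:gain}, every agent at $x$ then has an incentive no larger than in an isolated copy of $\mathcal A$.

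\emph{Step 2: causes of exposure.} Run the process on $G_L$, with all agents at hare for $t\le0$, and lift it periodically to $\mathbb Z^d$. Extend the clocks and marks to negative times, and let $I_m=[mT,(m+1)T)$.

For $m\ge0$, the \emph{test} $(y,m)$ runs $k$ isolated copies of $\mathcal A$ from all stag at time $(m-1)T$, using the clocks and marks at $y$. It \emph{fails} if more than $\delta k$ copies are active at some time in $I_m$. By Step 1, if $y$ is not exposed during $[(m-1)T,t)$, then its true copies lie below the test copies at time $t$.

A point $(x,m)$ with $m\ge0$ is \emph{faulty} if one of the tests $(x+\mathbf e_j,m)$ fails. This has probability at most $\phi=(d+1)e^{-\beta}$. A point is \emph{bad} if $x$ is exposed at some time in $I_m$; the first such time is its \emph{date}.

Let $(x,m)$ be bad and not faulty, with date $t$. Two sites $x+\mathbf e_j$ are high at time $t$, so each was exposed at some time in $[(m-1)T,t)$. We can thus select two \emph{parents} of $(x,m)$. They are bad points $(x+\mathbf e_j,m')$ with different indices $j$, with $m'\in\{m-1,m\}$, and with strictly earlier dates. If $j=0$, then necessarily $m'=m-1$. Faulty points are given no parents.

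Passing to a parent increases $h(x,m)=\sum_ix_i-m$ by $1$ or $2$. Define the linear functions
\begin{align*}
  \Lambda_i&=h-(2d+1)x_i,\qquad 1\le i\le d,\\
  \Lambda_0&=(2d+1)\textstyle\sum_ix_i-dh .
\end{align*}
They sum to zero. For each $0\le i\le d$, one of the two parents has index $j\ne i$, and passing to it increases $\Lambda_i$ by at least $1$.

\emph{Step 3: many faults.} This step is Toom's argument, in the spirit of \cite{berman,gacs}. Connectivity refers to the undirected parent relation. Let
\[
  C_1=2+\max_{\|y\|_\infty\le1}\sum_i|\Lambda_i(y)| .
\]
Let $\mathcal K$ be a finite connected set of bad points that contains all parents of its members, and let $s_0,\dots,s_d\in\mathcal K$ be any points, called \emph{poles}. We claim that some connected $\Gamma\subseteq\mathcal K$ contains the poles and satisfies
\begin{equation}\label{eq:toom}
  |\Gamma|-1+\sum_i\Lambda_i(s_i)\le C_1\bigl(f(\Gamma)-1\bigr),
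\end{equation}
where $f$ counts faulty points.

We use induction on $|\mathcal K|$. If $|\mathcal K|=1$, the point is faulty and both sides vanish. Otherwise let $s\in\mathcal K$ have the latest date. It is not a parent of any point in $\mathcal K$, so by connectivity it has parents. Move each pole $s_i=s$ to a parent that increases $\Lambda_i$. The set $\mathcal K\setminus\{s\}$ has at most two components. Each contains a parent of $s$ and satisfies the hypothesis of the claim.

If all poles now lie in one component, apply the claim there, and add $s$ if some pole was moved. The increase of $\sum\Lambda_i$ pays for the added point.

Otherwise apply the claim in each component, replacing the poles that lie outside it by its own parent of $s$. Let $\Gamma$ consist of $s$ and the two resulting sets. It is connected, because each parent served as a pole. Since $\sum\Lambda_i=0$ and the parents differ by at most $1$ in each coordinate, the replacement poles contribute at least $-(C_1-2)$ in total to the two sums. Adding the two inequalities gives \eqref{eq:toom}.

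Now let $\mathcal K$ consist of a bad point $s$ and all its ancestors. It is finite, because dates decrease strictly and the torus has finitely many dates before that of $s$. Putting all poles at $s$ gives a connected set $\Gamma\ni s$ with $|\Gamma|\le C_1f(\Gamma)$.

\emph{Step 4: counting.} Call points \emph{adjacent} if they differ by at most $1$ in each coordinate. A walk of $\ell$ successively adjacent points is \emph{dense} if it contains at least $\ell/(4C_1)$ distinct faulty points.

If $(x,m)$ is bad, traversing a spanning tree of $\Gamma$ gives a walk from $(x,m)$ with $\ell<2|\Gamma|$ points, containing at least $\ell/(2C_1)$ distinct faulty points. If $\ell>L-1$, cover it by at most $2\ell/(L-1)$ subwalks of exactly $L-1$ points. One of these is dense, and it starts in one of the periods $0,\dots,m$.

On a walk of at most $L-1$ points, the faults at pairwise nonadjacent points depend on disjoint sets of clock rings and marks on the torus. They are therefore independent. Every finite set of points has a pairwise nonadjacent subset of relative size at least $3^{-(d+1)}$. Summing over walks and subsets, a dense walk of $\ell\le L-1$ points starts at a given point with probability at most $\psi^\ell$, where
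\[
  \psi=2\cdot3^{d+1}\,\phi^{1/(4C_13^{d+1})} .
\]
For large $\beta$ it follows that
\[
  \mathbb P\bigl((x,m)\text{ is bad}\bigr)\le\frac{\psi}{1-\psi}+(m+1)L^d\psi^{L-1}.
\]
As $\beta\to\infty$, this tends to zero uniformly over $L\ge3$ and $m\le e^L$.

Finally, let $0\le t\le e^L$ lie in $I_m$; then $m\le e^L$. An agent at $x$ plays stag at time $t$ only if $(x,m-1)$ or $(x,m)$ is bad, or if its copy in the test $(x,m)$ is active at time $t$. The last event has probability at most $e^{-c\beta}$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}\label{thm:deadlock}
Let $R>1$ and $R/(3R-1)<\theta<1/2$.

(i) Some two-dimensional bimodal periodic network is deadlocked.

(ii) For every $\varepsilon>0$ there is a finite bimodal network with one stubborn agent, whose degree is at most $\varepsilon$ times the total degree of the learners, in which the stationary probability of all hare tends to one as $\beta\to\infty$.
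\end{theorem}

\begin{proof}
The hypothesis says that $0<\alpha<1-1/R$, and it implies $\theta>1/3$. Part (i) follows from \cref{prop:amplifier}(i) and \cref{prop:toom}.

For (ii), cascade the human-machine pair as in \cref{lem:cascade} until the gain exceeds $1/\varepsilon$. Attach all inputs to the stubborn agent and delete the outputs, which only lowers the incentives. Each deleted output was smaller than the link of its own pair. Hence the total degree of the learners is at least $q(V)\ge p(V)/\varepsilon$.
\end{proof}

Combining the two directions gives the main result.

\begin{theorem}\label{thm:main}
Let $1<R\le1+1/\sqrt3$ and $\theta_c=R/(3R-1)$. If $\theta<\theta_c$, every amenable family of weighted networks coordinates fast at $(\theta,R)$. If $\theta_c<\theta<1/2$, some two-dimensional periodic weighted network with $\beta_M/\beta_H=R$ is deadlocked, although it coordinates fast when all agents are given the same rationality.
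\end{theorem}

\begin{proof}
Apply \cref{thm:fast} and \cref{thm:deadlock}(i). The last assertion is \cref{thm:fast} with $R=1$, applied to $\{G_L\}$.
\end{proof}

\begin{remark}\label{rem:large}
Some upper bound on $R$ is necessary in \cref{thm:main}. We have $R/(3R-1)>1/3$ for every $R$. However, \cref{prop:amplifier}(ii) and \cref{prop:toom} give a three-dimensional bimodal deadlock for each $\theta\in(1-1/\sqrt2,\,1/2)$ once $R$ is large, and $1-1/\sqrt2<1/3$.
\end{remark}

\section{Numerical Illustration}\label{sec:numerical}

\Cref{tab:threshold} evaluates the bounds of \cref{thm:fast,thm:deadlock}. They coincide in the first four rows.

\begin{table}[h!]
\centering
\caption{Fast coordination and deadlock as functions of $R$.}
\label{tab:threshold}
\begin{tabular}{|c|c|c|}
\hline
$R$ & always fast for $\theta$ below & deadlock for $\theta$ above\\
\hline\hline
$1.10$ & $11/23\approx0.478$ & $11/23$\\
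$1.25$ & $5/11\approx0.455$ & $5/11$\\
$1.50$ & $3/7\approx0.429$ & $3/7$\\
$1+1/\sqrt3$ & $1-1/\sqrt3\approx0.423$ & $1-1/\sqrt3$\\
$2.00$ & $1/3$ & $2/5$\\
\hline
\end{tabular}
\end{table}

Take $\theta=4/9$, so that stag has a $25\%$ advantage. The critical ratio is $R=4/3$. At $R=3/2$, the pair with $p=0.14$ and $q=0.2$ satisfies \eqref{eq:pair}, since $1.11<\min(1.14,1.125)$, and it has gain $10/7$. The resulting network is deadlocked. On the same network, with the humans at low noise, making the machines noisier until $1\le R<4/3$ restores fast coordination. This is a rigorous instance of noisier machines helping a group to coordinate, an effect observed in a different game in \cite{shirado}.

The example in \cite{wpv} has $\theta=0.3$ and $R=1.995$. These values satisfy $\theta<1/(1+R)$, so \cref{thm:fast} applies at low noise. By \cref{rem:large}, the same game admits a deadlock when $R$ is large.

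\section{Conclusions}\label{sec:conclusions}

We studied low-noise logit learning in a stag hunt played by agents of unequal rationality. For ratios up to $1+1/\sqrt3$, local interaction guarantees fast coordination when the advantage of stag exceeds $1-\beta_H/\beta_M$, and the guarantee fails when the advantage is smaller. The same value separates bounded from unbounded influence of stubborn agents. For $1-1/\sqrt3\le\theta<1/2$, this gives a design rule that needs no knowledge of the network beyond amenability: keep the ratio of rationalities below $\theta/(3\theta-1)$.

We have not decided the case $\theta=\theta_c$, nor found the largest $R$ for which $R/(3R-1)$ remains the threshold. Our deadlocks use weighted links, so unweighted graphs may tolerate a larger gap. It is also open whether a deadlock can occur when the machines are placed at random.

\end{document}
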